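# The price of choosing the discretisation in statistical inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretisation-adaptive regularisation selects two parameters from the data: the stopping index of Landweber iteration and the dimension to which the data are reduced. We ask whether this pair can be selected as well as by an oracle that knows the solution. We work with Gaussian white noise of level $\delta$, solutions in the unit ball and a dyadic parameter grid. For discretisation along the singular vectors the answer is yes, up to an iterated logarithm. For local averaging, every estimator can be forced to lose a power of $\delta$, even in a mildly ill-posed problem.

For singular values of order $j^{-a}$ and stable nested discretisations of approximation order $r$, we give a rule that turns an oracle error $\delta^\gamma$, $0<\gamma<1$, into an error of at most $\delta^{\beta-o(1)}$ in probability, where
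$$\beta=\min\Big\{\gamma,\ \frac{a+r}{2a+r}\cdot\frac{1+2a\gamma}{1+2a}\Big\}.$$
For all $a,r>1/2$ we exhibit problems on which no estimator has a better exponent. They include twofold differentiation from averaged data, where the oracle exponent is attainable exactly for $\gamma\le 3/13$. For arbitrary compact operators and discretisations, the rule attains the square root of the oracle error up to an iterated logarithm, and this power is sharp.

## 1. Introduction

Let $K:\mathcal X\to\mathcal Y$ be a compact operator between real Hilbert spaces with $\|K\|\le1$. We want to recover $x^\dagger$, with $\|x^\dagger\|\le1$, from
$$y^\delta=Kx^\dagger+\delta Z,$$
where $Z$ is Gaussian white noise and $0<\delta\le e^{-3}$ is known. For each *level* $m\in\{1,2,4,\dots\}$ let $P_m$ be an orthogonal projection of rank $m$ in $\mathcal Y$. Put $K_m:=P_mK$ and $T_m:=K_m^*K_m$. After $k$ steps on level $m$, Landweber iteration yields
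$$x^\delta_{k,m}=R_{k,m}y^\delta,\qquad R_{k,m}:=\sum_{i<k}(I-T_m)^iK_m^* .$$
With $A_{k,m}:=R_{k,m}K=I-(I-T_m)^k$, its mean squared error is
$$\|(I-A_{k,m})x^\dagger\|^2+\delta^2\|R_{k,m}\|_{\rm HS}^2 .$$

Jahn [8] proposed to choose both $k$ and $m$ by a modified discrepancy principle. He proved convergence rates over source sets when $P_m$ projects onto singular vectors of $K$. His experiments use local averages instead, which require no singular value decomposition. We ask how close any method can come to the best pair $(k,m)$ for the solution at hand.

To make this precise, set
$$L:=\log(1/\delta),\qquad J:=\lceil L^2\rceil+1,\qquad \mathcal G:=\{1,2,4,\dots,2^{J-1}\}.$$
The largest element of $\mathcal G$ is at least $\delta^{-2}$ and eventually exceeds every power of $1/\delta$. We define the *oracle error* and its sublevel sets by
$$E_\delta(x)^2:=\min_{b\in\mathcal G^2}\big\{\|(I-A_b)x\|^2+\delta^2\|R_b\|^2_{\rm HS}\big\},\qquad
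\mathcal X_\varepsilon:=\{x:\|x\|\le1,\ E_\delta(x)\le\varepsilon\}.$$
An oracle inequality would provide an error of order $\varepsilon$ on $\mathcal X_\varepsilon$.

For mildly ill-posed problems one is used to having such inequalities. Cavalier, Golubev, Picard and Tsybakov [4] obtain them by unbiased risk estimation. Jahn [9] obtains one for spectral cut-off with the modified discrepancy principle, and Blanchard, Hoffmann and Reiß [3] study what remains possible with sequential stopping. In these works all competing estimators are diagonal in one basis. Abramovich, De Canditiis and Pensky [1] treat projections onto non-orthogonal dictionary elements under a sparse eigenvalue condition. For general discretisations, Plato and Vainikko [14] and Mathé and Pereverzev [12] give convergence rates over smoothness classes, and Griebel and Jahn [7] show how much one may average without spoiling such rates. To our knowledge, the cost of competing with the best level has not been determined. We show that it can be polynomial, and we find the exponent.

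The upper bounds are attained by the following rule, in which $t:=4\sqrt{\log J}$.

> **Algorithm 1** (choice of stopping index and level)
>
> 1. Simulate an independent white noise $Z'$ and put $y^\pm:=y^\delta\pm\delta Z'$.
> 2. For $b\in\mathcal G^2$ put $z_b:=R_by^+$ and $v_b:=\sqrt2\,\delta\,(\|R_b\|_{\rm HS}+t\|R_b\|)$.
> 3. For $b,b'\in\mathcal G^2$ and $\ell\in\mathcal G$ put $w_{b,b',\ell}:=K\sum_{i<\ell}(I-K^*K)^i(z_{b'}-z_b)$.
> 4. For $b=(k,m)$ let $\Gamma_b$ be the smallest number $\Gamma\ge\max\{v_b,\|R_{2k,m}y^+-z_b\|\}$ such that
> $$|(y^--Kz_b,w)|\le\Gamma\|K^*w\|+\sqrt2\,t\delta\|w\|$$
> for all $w=w_{b,b',\ell}$ with $b'\in\mathcal G^2$, $\ell\in\mathcal G$.
> 5. Return $\hat x^\delta:=x_b^\delta$ for a pair $b$ that minimises $\Gamma_b$.

The number $\Gamma_b$ is finite, because $K^*$ is injective on the range of $K$. The ingredients of the rule are known. Step 1 is the usual duplication of Gaussian data, see Nemirovski [13]. The comparison of $k$ with $2k$ steps is a quasi-optimality term [2], and a related doubling test appears in [8]. Pairwise comparison through linear functionals follows Goldenshluger [6].

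The closest general result is due to Juditsky and Nemirovski [10]. They reduce adaptation over unions of convex sets to pairwise problems, and they point out that these may be much harder than the individual ones. Their risk bounds are obtained by computation and not in closed form. We use a reduction of this kind as a tool. Our contribution is the evaluation of the resulting loss for hierarchies of discretisations.

We close the introduction with two corollaries of the main results. The first concerns the test problem `deriv2` used in [8]. An estimator is any measurable, possibly randomised, function of the data; it need not be a Landweber iterate.

**Corollary 1.1.** *Let $K$ be the Green's operator of $-d^2/ds^2$ on $(0,1)$ with Dirichlet conditions, and let $P_m$ average over $m$ equal cells. Let $0<\gamma<1$ and*
$$\beta:=\min\Big\{\gamma,\ \frac{3(1+4\gamma)}{25}\Big\}.$$
*If $\beta'<\beta$, then $\mathbb P(\|\hat x^\delta-x^\dagger\|\le\delta^{\beta'})\to1$ as $\delta\to0$, uniformly over $x^\dagger\in\mathcal X_{\delta^\gamma}$. If $\beta'>\beta$ and $\delta$ is small, then every estimator $\tilde x$ satisfies $\mathbb P(\|\tilde x-x^\dagger\|\ge\delta^{\beta'})\ge0.3$ for some $x^\dagger\in\mathcal X_{\delta^\gamma}$.*

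Thus $\beta=\gamma$ exactly when $\gamma\le3/13$. An oracle error close to $\delta$ only guarantees an error close to $\delta^{3/5}$. The second corollary gives the largest loss that can occur.

**Corollary 1.2.** *There is an absolute constant $C$ such that, for all $K$, $(P_m)$ and $x^\dagger$ in the setting above,*
$$\mathbb P\Big(\|\hat x^\delta-x^\dagger\|\le C\sqrt{E_\delta(x^\dagger)\log L}\Big)\ge1-4J^{-3}.$$
*Conversely, there are an exponentially ill-posed problem discretised by averaging, constants $c,C'>0$ and a sequence $\delta\to0$ along which every estimator has error at least $c\sqrt{\delta/L}$, with probability at least $0.3$, at some $x^\dagger\in\mathcal X_{C'\delta L}$.*

Section 2 states the general results and Section 3 proves them. Section 4 lists some exponents and open points.

## 2. Main results

We begin with a family of model problems. Let $\mathcal X=\mathcal Y=L^2(0,1)$, $u_j(s):=\sqrt2\sin(\pi js)$ and $Ku_j=\sigma_ju_j$, where $1\ge\sigma_j\downarrow0$. For $r>1/2$ let $P_m$ project onto the span of
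$$\psi_{j,m}:=\sum_{i\in I_{j,m}}(j/i)^ru_i,\qquad I_{j,m}:=\{i\ge1:\ i\equiv\pm j \bmod 2m\},\qquad j=1,\dots,m. \tag{2.1}$$
For $r=1$ this is exactly averaging over $m$ equal cells, see Lemma 3.3. We write $\mathrm M(a,r)$ for the problem with $\sigma_j=(\pi j)^{-a}$. The problem in Corollary 1.1 is $\mathrm M(2,1)$.

It is natural to try the rule of [8] first. For $\tau>1$ it computes
$$k_{\rm dp}(m):=\min\{k:\ \|K_mx^\delta_{k,m}-P_my^\delta\|\le\tau\sqrt m\,\delta\}.$$
Call $m$ a *record* if $k_{\rm dp}(m)\ge k_{\rm dp}(m')$ for all levels $m'>m$. The rule returns $x^\delta_{\rm dp}:=x^\delta_{k_{\rm dp}(m),m}$ for the smallest record with
$$\|K_mx^\delta_{2k_{\rm dp}(m),m}-P_my^\delta\|\ge\eta\,\|K_mx^\delta_{k_{\rm dp}(m),m}-P_my^\delta\|. \tag{2.2}$$
Here we read the loop in [8, Algorithm 1] as moving to a strictly larger level after a failed test. All thresholds used there satisfy $\eta<1/\tau$. The rates proved in [8] for singular vectors do not carry over to averaging.

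**Theorem 2.1.** *Consider $\mathrm M(2,1)$ with $x^\dagger=u_1$, and let $\tau>1$ and $0<\eta<1/\tau$. Then $E_\delta(x^\dagger)=O(\delta L)$, but for some $c>0$*
$$\mathbb P\big(\|x^\delta_{\rm dp}-x^\dagger\|\ge cL^{-3/4}\big)\to1\qquad(\delta\to0).$$

This solution satisfies every Hölder source condition, and yet the rate is at best logarithmic. To describe what a better rule can achieve, we use the customary inverse and direct estimates for projection methods, cf. [12].

**Assumption 2.1.** The ranges of the $P_m$ are nested, and there are $a,r,c_0,C_0>0$ such that for all levels $m$
$$\|K^*u\|\ge c_0m^{-a}\|u\|\quad(u\in\mathcal R(P_m)),\qquad \|(I-P_m)(KK^*)^{r/(2a)}\|\le C_0m^{-r}.$$

The singular values of $K$ are then of order $j^{-a}$, and $r$ is the approximation order of the discretisation. Put
$$\theta:=\frac{a+r}{2a+r},\qquad\gamma_*:=\frac{a+r}{2a^2+2a+r}.$$
The rate is expressed by the increasing function
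$$\Psi_\delta(\varepsilon):=\varepsilon+(\delta\nu_\varepsilon)^\theta,\qquad 
\nu_\varepsilon:=1+\frac{(\varepsilon/\delta)^{2a/(2a+1)}}{\sqrt{\Lambda_\varepsilon}},\qquad \Lambda_\varepsilon:=\log(3+1/\varepsilon).$$

**Remark 2.1.** We explain where $\theta$ comes from. In $\mathrm M(a,r)$, the leading eigenvectors of $T_m$ and $T_{2m}$ differ by an oscillation of frequency about $m$ and size $m^{-a-r}$. Each of them is recovered with error close to $\delta$ on its own level. Their images under $K$ differ only by about $m^{-2a-r}$. When this equals $\delta$, the data cannot tell which level is the right one, and the two vectors are $\delta^\theta$ apart.

**Theorem 2.2.** *Let Assumption 2.1 hold. There is $C=C(a,r,c_0,C_0)$ such that for every $\|x^\dagger\|\le1$, with probability at least $1-4J^{-3}$,*
$$\|\hat x^\delta-x^\dagger\|\le C\,(\log L)\,\Psi_\delta\big(E_\delta(x^\dagger)\big).$$
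*Moreover, let $\gamma<\gamma_*$ and let $\delta$ be sufficiently small. Then for all $\|x^\dagger\|\le1$ with $E_\delta(x^\dagger)\ge\delta^\gamma$, with the same probability,*
$$\|\hat x^\delta-x^\dagger\|\le C\,E_\delta(x^\dagger).$$

Algorithm 1 uses neither $a$ nor $r$. The next theorem shows that the first bound is sharp up to the factor $\log L=\log\log(1/\delta)$, even among estimators that are told $\varepsilon$.

**Theorem 2.3.** *Let $a,r>1/2$. Then $\mathrm M(a,r)$ satisfies Assumption 2.1. There is $c>0$ such that for all small $\delta$, all $\varepsilon\in[\delta L,1]$ and every estimator $\tilde x$,*
$$\sup_{x^\dagger\in\mathcal X_\varepsilon}\mathbb P\big(\|\tilde x-x^\dagger\|\ge c\,\Psi_\delta(\varepsilon)\big)\ge0.3 .$$

### 2.1. Additional remarks

The unfavourable solutions in Theorem 2.3 depend on $\delta$. The loss also occurs for fixed solutions, and these are typical in the sense of Baire.

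**Corollary 2.1.** *Consider $\mathrm M(a,r)$ with $a,r>1/2$, and let $(\tilde x^\delta)_\delta$ be any family of estimators. For every $x^\dagger$ in a dense $G_\delta$ subset of the open unit ball there is a sequence $\delta_i\to0$ with*
$$E_{\delta_i}(x^\dagger)<\delta_i^{1-1/i}\qquad\text{and}\qquad\mathbb P\big(\|\tilde x^{\delta_i}-x^\dagger\|>\delta_i^{\theta+1/i}\big)>0.3 .$$

For comparison, there is no polynomial loss in the setting analysed in [8].

**Corollary 2.2.** *Suppose that the $T_m$ commute, as they do for projections onto singular vectors. Then for every $\|x^\dagger\|\le1$ we have $\|\hat x^\delta-x^\dagger\|\le C(\log L)E_\delta(x^\dagger)$ with probability at least $1-4J^{-3}$, where $C$ is absolute.*

## 3. Proofs

We write $\lesssim$ and $\asymp$ for estimates up to constants that depend only on the fixed parameters of the statement being proved. Put $T:=K^*K$. We frequently use $0\le A_b\le I$ and the elementary bound
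$$\frac{(1-(1-\lambda)^k)^2}{\lambda}\le\min\{k,\ k^2\lambda,\ \lambda^{-1}\},\qquad 0<\lambda\le1. \tag{3.1}$$
The left side, evaluated at the nonzero eigenvalues of $T_m$, gives the squared singular values of $R_{k,m}$.

The probabilistic part of the main results is contained in one proposition. It involves a modulus of continuity in the spirit of Donoho and Liu [5],
$$\omega(\varepsilon,\kappa):=\sup\{\|f-g\|:\ f,g\in\mathcal X_\varepsilon,\ \|K(f-g)\|\le\kappa\}.$$

**Proposition 3.1.**

(i) *If $\|K(f-g)\|\le\delta$, then every estimator satisfies $\mathbb P(\|\tilde x-x^\dagger\|\ge\|f-g\|/2)>0.3$ for $x^\dagger=f$ or for $x^\dagger=g$.*

(ii) *Let $\|x^\dagger\|\le1$ and $\bar E:=\min_b\{\|(I-A_b)x^\dagger\|+v_b\}$. Then $E_\delta(x^\dagger)\le\bar E\le2tE_\delta(x^\dagger)$, and with probability at least $1-4J^{-3}$*
$$\|\hat x^\delta-x^\dagger\|\le7\bar E+8\,\omega(\bar E,t\delta).$$

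*Proof.* (i) The open balls of radius $\|f-g\|/2$ around $f$ and $g$ are disjoint. By the Neyman–Pearson lemma, the two probabilities therefore sum to at least $2\Phi(-\|K(f-g)\|/(2\delta))\ge2\Phi(-1/2)>0.6$, where $\Phi$ is the standard normal distribution function.

(ii) The bounds on $\bar E$ follow from $\|R_b\|\le\|R_b\|_{\rm HS}$, the Cauchy–Schwarz inequality and $t\ge6$.

The noises $Z^\pm:=(Z\pm Z')/\sqrt2$ are white and independent. Gaussian concentration gives
$$\mathbb P(\|R_bZ\|>\|R_b\|_{\rm HS}+t\|R_b\|)\le e^{-t^2/2}=J^{-8},$$
and likewise for $Z^+$. The $J^5$ vectors $w_{b,b',\ell}$ are independent of $Z^-$. By a union bound, with probability at least $1-4J^{-3}$,
$$\|x_b^\delta-A_bx^\dagger\|\le v_b,\qquad\|z_b-A_bx^\dagger\|\le v_b,\qquad|(Z^-,w)|\le t\|w\| \tag{3.2}$$
for all $b$ and all $w=w_{b,b',\ell}$. We work on this event.

Let $b_*$ attain the minimum in $\bar E$, and let $b$ be the selected pair. For every pair $(k,m)$ we have $R_{2k,m}-R_{k,m}=(I-A_{k,m})R_{k,m}$. So the doubling term in step 4 equals $\|(I-A_{k,m})z_{k,m}\|$. By (3.2),
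$$\|z_{b_*}-x^\dagger\|\le\bar E,\qquad\|(I-A_{b_*})z_{b_*}\|\le\bar E,$$
and $|(y^--Kz_{b_*},w)|\le\bar E\|K^*w\|+\sqrt2\,t\delta\|w\|$ for all test vectors $w$. Hence
$$\Gamma_b\le\Gamma_{b_*}\le\bar E .$$
If $\bar E\ge1$, then $\|x_b^\delta-x^\dagger\|\le1+v_b\le2\bar E$ and we are done. So let $\bar E<1$ and put $d:=z_{b_*}-z_b$. We claim that there is $d_1$ with
$$\|d_1\|\le4\bar E,\qquad\|K(d-d_1)\|\le8t\delta. \tag{3.3}$$

For $\ell\in\mathcal G$ put $w:=w_{b,b_*,\ell}=-w_{b_*,b,\ell}$, $H:=I-(I-T)^\ell$ and $q:=(Hd,d)^{1/2}$. Then $K^*w=Hd$. From $0\le H\le I$ and $\ell(I-T)^{2\ell}\le\sum_{i<\ell}(I-T)^i\le\ell I$ we get
$$\|Hd\|\le q,\qquad\|w\|\le\sqrt\ell\,q,\qquad\|K(d-Hd)\|\le q/\sqrt\ell .$$
Step 4, applied to both $b$ and $b_*$, yields
$$q^2=(y^--Kz_b,w)-(y^--Kz_{b_*},w)\le2q\big(\bar E+t\delta\sqrt{2\ell}\big).$$
If $\bar E<\sqrt2\,t\delta$, take $\ell=1$. Then $\|Kd\|=q\le8t\delta$, and $d_1=0$ satisfies (3.3). Otherwise, since $\bar E<1\le\delta^2\max\mathcal G$, there is $\ell\in\mathcal G$ with $2t^2\delta^2\ell\le\bar E^2<4t^2\delta^2\ell$. Then $q\le4\bar E$, and $d_1=Hd$ satisfies (3.3).

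Now put $f:=z_{b_*}/8$ and $g:=(z_b+d_1)/8$. Both lie in the unit ball, because $\|z_b\|,\|z_{b_*}\|\le2$. Their biases for the pairs $b_*$ and $b$, respectively, are at most $5\bar E/8$. The variances of these pairs are at most $\bar E^2/2$. Thus $f,g\in\mathcal X_{\bar E}$, and (3.3) gives $\|d-d_1\|\le8\omega(\bar E,t\delta)$. Finally,
$$\|x_b^\delta-x^\dagger\|\le\|x_b^\delta-z_b\|+\|d\|+\|z_{b_*}-x^\dagger\|\le7\bar E+8\,\omega(\bar E,t\delta).\qquad\square$$

### 3.1. Proof of Theorem 2.2

Put $\mu:=r/a$, so that $\theta=(1+\mu)/(2+\mu)$. Let $Q_m$ be the orthogonal projection onto $\mathcal R(K_m^*)$. By the first estimate in Assumption 2.1, $K_m$ maps onto $\mathcal R(P_m)$ and its pseudoinverse satisfies $\|K_m^+\|\lesssim m^a$. Therefore
$$\|Q_mx\|=\|K_m^+K_mx\|\lesssim m^a\|Kx\|. \tag{3.4}$$
The main step is to show that smoothness with respect to any fine level implies approximability on every coarser one.

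**Lemma 3.1.** *For all levels $M\le m$ we have $\|(I-Q_M)T_m^{(1+\mu)/2}\|\lesssim M^{-a-r}$.*

*Proof.* Put $S:=KK^*$, $S_m:=K_mK_m^*$ and $\alpha:=m^{-2a}$. Assumption 2.1 and the interpolation inequality give $\|S^p(I-P_m)\|\lesssim\alpha^p$ for $0<p\le\mu/2$. Hence
$$\|(S+\alpha)^pP_my\|\lesssim\|(S+\alpha)^py\|,\qquad0<p\le\mu/2. \tag{3.5}$$
Let $F$ be the spectral projection of $S$ for $[0,C\alpha]$. For a large constant $C$ we have $\|(I-P_m)(I-F)\|\le1/2$, and so $\|(I-P_m)Kx\|\le\frac12\|Kx\|+\sqrt{C\alpha}\|x\|$. It follows that
$$\|Kx\|\lesssim\|K_mx\|+m^{-a}\|x\|. \tag{3.6}$$

Consider the two statements, with constants independent of $m$,
$$\mathrm X(p):\ \|T_m^px\|\lesssim\|(T+\alpha)^px\|\ \ \forall x,\qquad\quad \mathrm Y(p):\ \|S_m^py\|\lesssim\|(S+\alpha)^py\|\ \ \forall y.$$
We use the Heinz inequality (see [11]) in the following form. If $B_1,B_2\ge0$ and $\Pi$ are bounded operators with $\|B_1\Pi y\|\le\|B_2y\|$ for all $y$, then $\|B_1^s\Pi y\|\le\|\Pi\|^{1-s}\|B_2^sy\|$ for $0<s\le1$.

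Since $T_m\le T$, the choice $\Pi=I$ gives $\mathrm X(p)$ for $0<p\le1/2$. Next take $\Pi:=(KK_m^+)^*$. By (3.6), $\|\Pi\|\lesssim1$. Moreover $\Pi P_m=P_m$ and $K_m^*\Pi=Q_mK^*$, so that $\|S_m^{1/2}\Pi y\|\le\|S^{1/2}y\|$. For $0<p\le1/2$ we obtain
$$\|S_m^py\|=\|S_m^p\Pi P_my\|\lesssim\|S^pP_my\|.$$
Together with (3.5), this proves $\mathrm Y(p)$ for $0<p\le\min\{1,\mu\}/2$.

Now $\mathrm Y(p)$ implies $\mathrm X(p+\frac12)$, because
$$\|T_m^{p+1/2}x\|=\|S_m^pKx\|\lesssim\|(S+\alpha)^pKx\|\le\|(T+\alpha)^{p+1/2}x\|.$$
If $p+\frac12\le\mu/2$, then $\mathrm X(p)$ implies $\mathrm Y(p+\frac12)$, by (3.5) and
$$\|S_m^{p+1/2}y\|=\|T_m^pK^*P_my\|\lesssim\|(T+\alpha)^pK^*P_my\|\le\|(S+\alpha)^{p+1/2}P_my\|.$$
Finitely many such steps give $\mathrm X((1+\mu)/2)$.

Finally let $z\in\mathcal N(K_M)=\mathcal R(I-Q_M)$. Then $Kz=(I-P_M)Kz$, and (3.6) on level $M$ gives
$$\|T^{(1+\mu)/2}z\|=\|S^{\mu/2}(I-P_M)Kz\|\lesssim M^{-r}\|Kz\|\lesssim M^{-a-r}\|z\|.$$
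Since also $\alpha^{(1+\mu)/2}\le M^{-a-r}$, we get $\|T_m^{(1+\mu)/2}(I-Q_M)\|\lesssim M^{-a-r}$. Taking adjoints finishes the proof. $\square$

Next we relate the variance to the parameters. The second estimate in Assumption 2.1 bounds the $(m+1)$-th singular value of $K$ by a multiple of $m^{-a}$. So the $j$-th eigenvalue of $T_m\le T$ is $\lesssim j^{-2a}$. For $j\le m$ it is also $\gtrsim j^{-2a}$. Indeed, $T_m\ge T_{m'}$ for the smallest level $m'\ge j$, and $T_{m'}$ has $m'$ eigenvalues that are at least $c_0^2m'^{-2a}$.

Summing the left side of (3.1) over the eigenvalues with index $j\le\min\{m,k^{1/(2a)}\}$ now gives
$$\|R_{k,m}\|_{\rm HS}^2\gtrsim\min\{m,k^{1/(2a)}\}^{2a+1}.$$
Put $n_\varepsilon:=(\varepsilon/\delta)^{2/(2a+1)}$. Using (3.1) once more, we find a constant $C_1$ such that
$$\delta\|R_{k,m}\|_{\rm HS}\le\varepsilon\quad\Longrightarrow\quad1\le\min\{m,k^{1/(2a)}\}\le C_1n_\varepsilon\ \text{ and }\ \|R_{k,m}\|\lesssim n_\varepsilon^a. \tag{3.7}$$

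**Lemma 3.2.** *If $\mathcal X_\varepsilon\neq\emptyset$ and $\kappa>0$, then $\omega(\varepsilon,\kappa)\lesssim\varepsilon+\kappa n_\varepsilon^a+(\kappa\nu_\varepsilon)^\theta$.*

*Proof.* As $\omega\le2$, we may assume $\varepsilon\le1$. We first show that for $f\in\mathcal X_\varepsilon$ and every level $M\ge C_1n_\varepsilon$,
$$\|(I-Q_M)f\|\lesssim\varepsilon+(\nu_\varepsilon M^{-a})^{1+\mu}. \tag{3.8}$$
Let $(k,m)$ attain $E_\delta(f)$, so that $\|(I-T_m)^kf\|\le\varepsilon$. If $m\le M$, then $A_{k,m}f\in\mathcal R(Q_M)$, and the left side of (3.8) is at most $\varepsilon$.

If $m>M$, then $k\le\bar k:=(C_1n_\varepsilon)^{2a}$ by (3.7). Let $F_s$ be the spectral projection of $T_m$ for $[0,s]$. For $s\le1/2$ we have $\|F_sf\|\le(1-s)^{-k}\varepsilon\le e^{2\bar ks}\varepsilon$. With
$$s_0:=\frac1{4\bar k},\qquad s_1:=\min\Big\{\frac12,\frac{\Lambda_\varepsilon}{4\bar k}\Big\}\ge s_0,$$
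this gives $\|F_{s_0}f\|\le2\varepsilon$ and $\|F_{s_1}f\|\le2\sqrt\varepsilon$. We split $f$ at $s_0$ and $s_1$ and apply Lemma 3.1 to the two upper parts:
$$\|(I-Q_M)f\|\lesssim\varepsilon+M^{-a-r}\Big(\sqrt\varepsilon\,s_0^{-(1+\mu)/2}+s_1^{-(1+\mu)/2}\Big).$$
Since $\sqrt\varepsilon\,\Lambda_\varepsilon^{(1+\mu)/2}$ is bounded, the bracket is $\lesssim(1+\bar k/\Lambda_\varepsilon)^{(1+\mu)/2}\lesssim\nu_\varepsilon^{1+\mu}$. This proves (3.8).

Let $f,g\in\mathcal X_\varepsilon$ with $\|K(f-g)\|\le\kappa$. By (3.4) and (3.8),
$$\|f-g\|\lesssim\varepsilon+\kappa M^a+(\nu_\varepsilon M^{-a})^{1+\mu}.$$
Choose the smallest level $M\ge C_1n_\varepsilon$ with $M^{a(2+\mu)}\ge\nu_\varepsilon^{1+\mu}/\kappa$. Then the third term is at most the second, and $\kappa M^a\lesssim\kappa n_\varepsilon^a+(\kappa\nu_\varepsilon)^\theta$. $\square$

We can now prove the theorem. Write $E:=E_\delta(x^\dagger)$ and note that $\delta n_\varepsilon^a=\varepsilon n_\varepsilon^{-1/2}$. On the event of Proposition 3.1(ii), Lemma 3.2 gives
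$$\|\hat x^\delta-x^\dagger\|\lesssim\bar E+t\bar E\,n_{\bar E}^{-1/2}+(t\delta\nu_{\bar E})^\theta. \tag{3.9}$$
By (3.7), $n_{\bar E}\ge n_E\gtrsim1$, so the right side is $\lesssim t\Psi_\delta(\bar E)$. For $s\ge1$ we have $\Lambda_\varepsilon\le(1+\log s)\Lambda_{s\varepsilon}$, and hence $\Psi_\delta(s\varepsilon)\lesssim s\Psi_\delta(\varepsilon)$. Since $\bar E\le2tE$ and $t^2\lesssim\log L$, the first assertion follows.

Now let $E\ge\delta^\gamma$ with $\gamma<\gamma_*<1$. Then $n_E$ is at least a positive power of $1/\delta$, so $tn_E^{-1/2}\le1$ for small $\delta$. Applying (3.7) to the oracle pair gives $\bar E\lesssim E+t\delta n_E^a\lesssim E$. Thus the first two terms in (3.9) are $\lesssim E$. For the third,
$$\frac{(t\delta\nu_{\bar E})^\theta}{E}\lesssim\frac{t\,(\delta E^{2a})^{\theta/(2a+1)}}E\le t\,\delta^{(\theta-\gamma(2a+1-2a\theta))/(2a+1)}.$$
This tends to zero, because $\gamma_*=\theta/(2a+1-2a\theta)$. $\square$

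### 3.2. Proof of Theorem 2.3

We first diagonalise the model problems. The underlying aliasing of sine frequencies is classical; see [7] for the analogous diagonalisation of `deriv2` with point evaluations.

**Lemma 3.3.** *Consider (2.1) with $r>1/2$ and $1\ge\sigma_j\downarrow0$.*

(i) *The ranges of the $P_m$ are nested. For $r=1$ they consist of the step functions on $m$ equal cells.*

(ii) *The $\psi_{j,m}$ are orthogonal eigenvectors of $K_mK_m^*$, and the $f_{j,m}:=K\psi_{j,m}/\sigma_j$ are orthogonal eigenvectors of $T_m$. The common eigenvalues satisfy $\sigma_j^2\lesssim\lambda_{j,m}\le\sigma_j^2$. Moreover $1\le\|f_{j,m}\|\lesssim1$ and $\|f_{j,m}-u_j\|\lesssim(j/m)^r\sigma_m/\sigma_j$.*

(iii) *For $j<m$, the differences $h_{j,m}:=f_{j,m}-f_{j,2m}$ are mutually orthogonal, and*
$$\|h_{j,m}\|\asymp(j/m)^r\,\sigma_{2m-j}/\sigma_j,\qquad\|Kh_{j,m}\|\le\sigma_{2m-j}\|h_{j,m}\|.$$

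*Proof.* For $j<m$, the set $I_{j,m}$ is the disjoint union of $I_{j,2m}$ and $I_{2m-j,2m}$. Also $I_{m,m}=I_{m,2m}$. This gives nestedness.

A step function $y$ on $m$ equal cells has $i\,(y,u_i)=\sum_{l=0}^mc_l\cos(\pi il/m)$, with coefficients satisfying $\sum_l c_l=0$. This expression is constant on each $I_{j,m}$ and vanishes for $i\equiv0\bmod2m$. So for $r=1$, $y$ lies in the span of the $\psi_{j,m}$. Both spaces have dimension $m$, which proves (i).

Apart from $j$, the set $I_{j,m}$ contains only indices larger than $m$, at most one in each interval $(lm,(l+1)m]$. As $2r>1$,
$$\|\psi_{j,m}-u_j\|\lesssim(j/m)^r. \tag{3.10}$$
The sets $I_{1,m},\dots,I_{m,m}$ are disjoint, so both $(\psi_{j,m})_j$ and $(K\psi_{j,m})_j$ are orthogonal systems. Hence they are singular vectors of $K_m$, with $\lambda_{j,m}=\|K\psi_{j,m}\|^2/\|\psi_{j,m}\|^2$. The bounds in (ii) follow from (3.10) and the monotonicity of $(\sigma_i)$.

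Finally,
$$h_{j,m}=\sum_{i\in I_{2m-j,2m}}(j/i)^r(\sigma_i/\sigma_j)u_i .$$
The smallest index in this sum is $2m-j\in(m,2m)$. Its term gives the lower bound in (iii), and (3.10) together with monotonicity gives the upper bounds. $\square$

Now let $\sigma_j=(\pi j)^{-a}$ with $a>1/2$. The first estimate in Assumption 2.1 follows from Lemma 3.3(ii). For the second, let $y=(KK^*)^{r/(2a)}\xi$, so that $y_j:=(y,u_j)=(\pi j)^{-r}(\xi,u_j)$. By (3.10) and orthogonality,
$$\Big\|y-\sum_{j\le m}y_j\psi_{j,m}\Big\|\le\Big(\sum_{j>m}y_j^2\Big)^{1/2}+\Big(\sum_{j\le m}y_j^2\|\psi_{j,m}-u_j\|^2\Big)^{1/2}\lesssim m^{-r}\|\xi\|.$$
So the assumption holds. Furthermore, (3.1) and $a>1/2$ give, uniformly in $m$,
$$\|R_{k,m}\|_{\rm HS}^2\le\sum_j\min\{k,k^2\sigma_j^2\}\lesssim k^{1+1/(2a)}. \tag{3.11}$$

By Proposition 3.1(i), it suffices to find two pairs in $\mathcal X_\varepsilon$ with $\|K(f-g)\|\le\delta$, one at distance $\varepsilon$ and one at distance $\gtrsim(\delta\nu_\varepsilon)^\theta$. The first pair is $\pm\varepsilon u_i/2$ with $i$ large. It lies in $\mathcal X_\varepsilon$ because $\delta\|R_{1,1}\|_{\rm HS}\le\delta\le\varepsilon/2$.

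For the second pair we choose $k$, $j$ and $m$ in turn. By (3.11) there is $k\in\mathcal G$ with $k\asymp(\varepsilon/\delta)^{4a/(2a+1)}$ and $\delta\|R_{k,m}\|_{\rm HS}\le\varepsilon/2$ for all $m$. Since $4a/(2a+1)>1$ and $\varepsilon/\delta\ge L\gtrsim\Lambda_\varepsilon$, the ratio $k/\Lambda_\varepsilon$ tends to infinity as $\delta\to0$, uniformly in $\varepsilon$. So there is an integer $j\ge1$ with
$$j^a\asymp\sqrt{k/\Lambda_\varepsilon}\asymp\nu_\varepsilon\qquad\text{and}\qquad k\lambda_{j,m}\ge2\Lambda_\varepsilon\ \text{ for all }m\ge j.$$
Then $(1-\lambda_{j,m})^k\le\varepsilon/2$. For a small constant $c_2>0$ it follows that $c_2f_{j,m}\in\mathcal X_\varepsilon$ for every $m\in\mathcal G$ with $m\ge j$.

Let $m$ be the smallest level with $m>j$ and $(j/m)^{2a+r}\le\delta j^a$. As $\delta j^a\lesssim\varepsilon\le1$, minimality gives $(j/m)^{2a+r}\asymp\delta j^a$. In particular $m$ is bounded by a fixed power of $1/\delta$, so $2m\in\mathcal G$ for small $\delta$. By Lemma 3.3(iii),
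$$\|h_{j,m}\|\asymp(j/m)^{a+r}\asymp(\delta\nu_\varepsilon)^\theta,\qquad\|Kh_{j,m}\|\lesssim j^{-a}(j/m)^{2a+r}\le\delta .$$
After decreasing $c_2$ if necessary, $c_2f_{j,m}$ and $c_2f_{j,2m}$ form the required pair. $\square$

### 3.3. Proof of Theorem 2.1

For $m=\max\mathcal G$, Lemma 3.3(ii) gives $\|u_1-f_{1,m}\|\lesssim m^{-3}\le\delta$. With a suitable $k\asymp L$ the bias is therefore $\lesssim\delta$, and (3.11) gives $E_\delta(u_1)\lesssim\delta L$.

We now show that the rule selects a level of order at most $L^{1/4}$. Up to sign, the residual after $k$ steps is $(I-K_mK_m^*)^kP_my^\delta$. Since $P_mu_1=\psi_{1,m}/\|\psi_{1,m}\|^2$, its noise-free part is a multiple of $\psi_{1,m}$ and has norm
$$\rho_m(k)=\sigma_1(1-\lambda_{1,m})^k/\|\psi_{1,m}\|.$$
Here $1\le\|\psi_{1,m}\|\le2$, so $\lambda_{1,m}\ge\sigma_1^2/4>\sigma_2^2$. Thus $\lambda_{1,m}=\|T_m\|$, which is nondecreasing in $m$. Consequently
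$$\rho_{m'}(k)\le2\rho_m(k)\qquad\text{for }m'\ge m. \tag{3.12}$$

Fix $0<\zeta<\min\{1,\tau-1\}/2$ with $(1-\zeta)(1-2\zeta)\ge\eta\tau$. Let $m_0$ be the smallest level with $m_0\ge C_2L^{1/4}$, where $C_2$ is chosen below. For each $m$, the variables $\xi_{j,m}:=(Z,\psi_{j,m})/\|\psi_{j,m}\|$ are independent standard normal. We apply Chebyshev's inequality and sum over the dyadic levels. With probability $1-O(1/m_0)$,
$$\sum_{j\le m}\xi_{j,m}^2\le(1+\zeta)^2m\quad\text{and}\quad\sum_{\zeta m<j\le m}\xi_{j,m}^2\ge(1-2\zeta)^2m\qquad\text{for all levels }m\ge m_0 .$$
We work on this event. For $m\ge m_0$, the triangle inequality gives
$$\rho_m(k_{\rm dp}(m))\le2\tau\sqrt m\,\delta,\qquad\text{and}\qquad\rho_m(k)\le\tfrac{\tau-1}2\sqrt m\,\delta\ \Longrightarrow\ k_{\rm dp}(m)\le k. \tag{3.13}$$
In particular $k_{\rm dp}(m)\le C_3L$, where $C_3$ depends only on $\tau$.

Put $B:=(8\tau/(\tau-1))^2$. By (3.12) and (3.13), $k_{\rm dp}(m)\le k_{\rm dp}(m_0)$ for all $m\ge Bm_0$. So the maximum of $k_{\rm dp}$ over the levels $m\ge m_0$ is attained at some $m\in[m_0,Bm_0]$, and this $m$ is a record.

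This record passes the test (2.2). For small $\delta$ we have $\zeta m\ge1$, so the residual components with $j>\zeta m$ are pure noise. After $2k_{\rm dp}(m)$ steps they have been multiplied by
$$(1-\lambda_{j,m})^{2k_{\rm dp}(m)}\ge1-2C_3L(\zeta m_0)^{-4}\ge1-\zeta,$$
provided that $C_2^4\ge2C_3\zeta^{-5}$. The left side of (2.2) is therefore at least $(1-\zeta)(1-2\zeta)\sqrt m\,\delta$. The right side is at most $\eta\tau\sqrt m\,\delta$.

Hence the selected level $\hat m$ is at most $Bm_0\lesssim L^{1/4}$. The output lies in the span of the $f_{j,\hat m}$, and $u_1$ is orthogonal to those with $j\ge2$. Thus
$$\|x_{\rm dp}^\delta-u_1\|\ge\frac{\|f_{1,\hat m}-u_1\|}{\|f_{1,\hat m}\|}\ge\frac12(2\hat m+1)^{-3}\gtrsim L^{-3/4},$$
where we kept only the coefficient with index $2\hat m+1\in I_{1,\hat m}$. $\square$

### 3.4. Proofs of the corollaries

*Proof of Corollary 1.1.* By Lemma 3.3(i), the problem is $\mathrm M(2,1)$. For $0<\gamma<1$ and general $a,r$,
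$$\Psi_\delta(\delta^\gamma)=\delta^{\min\{\gamma,\ \theta(1+2a\gamma)/(1+2a)\}+o(1)}.$$
Apply Theorems 2.2 and 2.3 with $a=2$ and $\theta=3/5$. $\square$

*Proof of Corollaries 1.2 and 2.2.* Let $f,g\in\mathcal X_\varepsilon$ have oracle pairs $b,b'$, and let $h:=f-g$ satisfy $\|Kh\|\le t\delta$. Then $\|A_bh\|\le\|R_b\|\,t\delta\le t\varepsilon$, and likewise for $b'$. Since $A_b$ is self-adjoint,
$$|(f,h)|\le|(f,A_bh)|+|((I-A_b)f,h)|\le t\varepsilon+\varepsilon\|h\|.$$
The same bound holds for $g$. So $\|h\|^2\le2t\varepsilon+2\varepsilon\|h\|$, and
$$\omega(\varepsilon,t\delta)\le2\varepsilon+\sqrt{2t\varepsilon}.$$
If the $T_m$ commute, write
$$h=A_bh+(I-A_b)A_{b'}h+(I-A_{b'})(I-A_b)f-(I-A_b)(I-A_{b'})g .$$
This gives $\omega(\varepsilon,t\delta)\le(2t+2)\varepsilon$. Both upper bounds now follow from Proposition 3.1(ii), using $t^2\lesssim\log L$ and $E_\delta(x^\dagger)\le\sqrt2$.

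For the lower bound in Corollary 1.2, take (2.1) with $r=1$ and $\sigma_j=e^{-j}$. Let $\delta:=e^{-4m}/m$ for large levels $m$, so that $m\asymp L$ and $2m\in\mathcal G$. Lemma 3.3(iii) gives
$$\|h_{1,m}\|\asymp e^{-2m}/m\asymp\sqrt{\delta/L},\qquad\|Kh_{1,m}\|\lesssim\delta.$$
For a suitable $k\asymp L$, the biases of $f_{1,m}$ and $f_{1,2m}$ on their own levels are at most $\delta$. By (3.1), the variances are at most $\delta^2k^2\|K\|_{\rm HS}^2\lesssim(\delta L)^2$. Apply Proposition 3.1(i) to a small fixed multiple of this pair. $\square$

*Proof of Corollary 2.1.* Let $O_i$ be the set of all $x^\dagger$ in the open unit ball for which both inequalities of the corollary hold with some $\delta_i<1/i$. For fixed $\delta$, the function $E_\delta$ is continuous, and the law of $y^\delta$ depends continuously on $x^\dagger$ in total variation. As all inequalities are strict, $O_i$ is open.

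To see that $O_i$ is dense, take $x=\sum_{j\le n}x_ju_j$ with $0<\|x\|<1$. For levels $m>n$ put $g_m:=\sum_{j\le n}x_jf_{j,m}$. By Lemma 3.3, $g_m\to x$, and with constants depending on $x$,
$$\|g_m-g_{2m}\|\asymp m^{-a-r},\qquad\|K(g_m-g_{2m})\|\le Cm^{-2a-r}=:\delta .$$
In particular $\|g_m-g_{2m}\|\asymp\delta^\theta$. Taking a suitable $k\asymp L$ on the levels $m$ and $2m$, we get $E_\delta(g_m),E_\delta(g_{2m})\lesssim\delta L$ from (3.11). By Proposition 3.1(i), one of $g_m$ and $g_{2m}$ lies in $O_i$ once $m$ is large. So $O_i$ is dense, and by Baire's theorem so is $\bigcap_iO_i$. $\square$

## 4. Examples and open points

Table 1 lists the exponents for some model problems. They are computed from the formulas of Section 2; we report no simulations. The number $\gamma_*$ is the largest oracle exponent that can be matched, and $\theta$ is the limit of the attainable exponent as $\gamma\to1$.

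**Table 1.** Exponents for $\mathrm M(a,r)$.

| $a$ | $r$ | $\gamma_*$ | $\theta$ |
|---|---|---|---|
| 1 | 1 (averaging) | 2/5 | 2/3 |
| 2 (`deriv2`) | 1 (averaging) | 3/13 | 3/5 |
| 4 | 1 (averaging) | 5/41 | 5/9 |
| 2 (`deriv2`) | 3 | 1/3 | 5/7 |

As $r\to\infty$ both exponents tend to one, in agreement with Corollary 2.2. As $a\to\infty$ with $r$ fixed, $\theta$ tends to the value $1/2$ of Corollary 1.2. The lower bounds concern comparison with the oracle for an individual solution. They do not exclude minimax rates over source sets of $K^*K$.

Some questions remain. Theorems 2.2 and 2.3 differ by a factor $\log\log(1/\delta)$. The lower bound is proved for the family $\mathrm M(a,r)$, and other problems satisfying Assumption 2.1 can have a smaller loss, as spectral discretisations do. Finally, Algorithm 1 relies on Gaussian noise, applies the full operator $K$ and searches a large grid. We do not know whether a rule as cheap as the one in [8] can attain the same exponents.
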